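# A Simpler Regret Analysis for Online Pure Quantum State Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a simpler proof of the main theorem of Yang et al. (2020): in online learning of $d$-dimensional quantum states with convex $L$-Lipschitz losses, Follow-the-Perturbed-Leader (FTPL) with a Gaussian Hermitian perturbation has regret $O(Ld\sqrt T)$ with respect to the expected prediction. The existing analyses of this method estimate how the Gaussian density changes under a shift, or differentiate a smoothed potential twice. We replace that step with one observation: adding a little independent noise in one direction has the same effect, in distribution, as stretching the perturbation by a second-order amount. The proof is self-contained and uses no densities, no distances between distributions, and no differentiation of expectations. It gives the explicit bound $6Ld\sqrt T$ for the original algorithm and learning rate.

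## Introduction

Learning a quantum state from measurements is a basic task in quantum information. A full description of an $n$-qubit state costs exponentially many copies (Haah et al. 2016), but predicting measurements drawn from a fixed distribution is much cheaper (Aaronson 2007). Aaronson et al. (2018) removed the distributional assumption with the model of **online quantum state learning**, in which an adversary presents the measurements one at a time and the learner is judged by its regret.

Yang et al. (2020) asked for a learner whose predictions are pure states. Their FTPL algorithm adds a Gaussian Hermitian matrix to the accumulated gradients and outputs an extreme eigenvector. Their main theorem bounds the regret of the expected prediction by $O(Ld\sqrt T)$, where $d=2^n$. They defer its proof to an extended version, which we have not seen. We therefore compare with the two standard approaches that yield the theorem.

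The first approach goes back to Kalai and Vempala (2005). It bounds the regret of a fictitious learner who sees one round ahead, and then shows that the real learner is close to it. The second step requires a change of variables and an estimate for the difference of two shifted densities. The simplest proof of the theorem that we know is the textbook version of this argument (Hazan 2019, Chapter 5), applied in dimension $d^2$ together with a bound on the total variation distance between shifted Gaussians. Kotłowski and Warmuth (2015), whose work is the closest on matrices, follow the same plan for real symmetric matrices and linear gains. They differentiate the shifted density under the integral sign and obtain $O(\sqrt{dT})$ regret for the top eigenvector.

The second approach is due to Abernethy et al. (2014). It identifies the expected prediction with the gradient of a smoothed potential, derives a formula for the Hessian from the density, and applies Taylor's theorem. The recent analyses of Wei (2026) and of Negrea, Terenin, and Farina (2026) also work with this Hessian.

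In both approaches, the real work is to show that a step of size $a$ costs only $O(a^2)$. In this paper, we obtain this from the identity
$$1+a^2(2+a^2)=(1+a^2)^2 .$$
Read as an equality of variances, it says that adding independent noise of order $a$ to a standard normal variable is equivalent to multiplying the variable by $1+a^2$. Convexity bounds the cost of a round by the effect of the added noise, and the triangle inequality bounds the effect of the multiplication. We never compare two consecutive predictions, and we need neither smoothness of a potential nor uniqueness of the leader. The price is a larger absolute constant than the density calculations give.

The other ingredients are borrowed. The linearization of convex losses (Zinkevich 2003) and the telescoping of the leader's value (Kalai and Vempala 2005; Abernethy et al. 2014) are standard. Dominating a bounded step by a Gaussian multiple of it is the idea of the classical comparison between Rademacher and Gaussian averages (Ledoux and Talagrand 1991). In online learning, Rakhlin, Shamir, and Sridharan (2012) let noise stand in for the adversary's moves, and Wei (2026) builds perturbations from random multiples of past reward estimates. Our contribution is to absorb the added noise into a stretch of the fixed perturbation, a step that we have not seen in the analysis of FTPL.

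## Preliminaries

**Hermitian matrices.** The $d\times d$ Hermitian matrices form a real Euclidean space $\mathcal H$ of dimension $d^2$, with inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$ and norm $\|A\|_F$. The operator norm satisfies $\|A\|\le\|A\|_F\le\sqrt d\,\|A\|$.

**States and measurements.** The set of quantum states is
$$\mathcal K=\{\omega\in\mathcal H\mid \omega\succeq0,\ \mathrm{Tr}(\omega)=1\},$$
and the pure states are those of rank one. A two-outcome measurement is a matrix $E\in\mathcal H$ with $0\preceq E\preceq I$. The largest eigenvalue of $A\in\mathcal H$ is
$$\lambda(A)=\max_{\omega\in\mathcal K}\langle A,\omega\rangle ,$$
and the projection onto a top eigenvector attains the maximum. Thus $\lambda$ is convex, and $\lambda(A+B)\le\lambda(A)+\|B\|$.

**Gaussian perturbation.** We write $Z\sim\mathcal D_{\mathcal N}$ if $Z$ is Hermitian and the numbers $Z_{jj}$, $\sqrt2\,\mathrm{Re}\,Z_{jk}$, and $\sqrt2\,\mathrm{Im}\,Z_{jk}$ (for $j<k$) are independent $\mathcal N(0,1)$ variables. This is the distribution used by Yang et al. (2020). These numbers are the coordinates of $Z$ in an orthonormal basis of $\mathcal H$. By rotation invariance, $Z$ has independent $\mathcal N(0,1)$ coordinates in every orthonormal basis. In particular, the Cauchy–Schwarz inequality gives
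$$\mathbb E|\langle A,Z\rangle|\le\|A\|_F,\qquad \mathbb E[\lambda(Z)]\le\mathbb E\|Z\|_F\le d. \tag{1}$$

## Problem Description and Settings

As in the theorem of Yang et al. (2020), the adversary is oblivious. It fixes in advance measurements $E_1,\dots,E_T$ and convex $L$-Lipschitz losses $\ell_1,\dots,\ell_T:\mathbb R\to\mathbb R$. Predicting $\omega$ in round $t$ costs $\ell_t(\mathrm{Tr}(E_t\omega))$, and the pair $(E_t,\ell_t)$ is revealed after the prediction. No underlying state is assumed.

**Algorithm 1** FTPL for pure state prediction (Yang et al. 2020)

1. Sample $Z\sim\mathcal D_{\mathcal N}$ once.
2. In round $t$, let $M_t=Z-\eta\sum_{s<t}\nabla_s$ and choose $\omega_t\in\arg\max_{\omega\in\mathcal K}\langle M_t,\omega\rangle$.

Ties are broken by any fixed measurable rule, and $\omega_t$ can always be taken to be pure.

The main theorem concerns the learner who predicts $\overline\omega_t=\mathbb E[\omega_t]$. The gradient at this prediction is
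$$\nabla_t=\ell_t'\big(\mathrm{Tr}(E_t\overline\omega_t)\big)E_t, \tag{2}$$
where $\ell'_t$ is any fixed choice of subgradient. By induction on $t$, the matrices $\nabla_t$ are not random. They satisfy $\|\nabla_t\|\le L$.

## Our Results

The first subsection contains the whole proof of the main theorem. The second records two consequences. The third, which the proof does not use, shows that the point of evaluation in (2) matters.

### Regret of the Follow-the-Perturbed-Leader Algorithm

The following is Theorem 2 of Yang et al. (2020), with an explicit constant.

**Theorem 1.** *With $\eta=\frac1{L\sqrt T}$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\ell_t\big(\mathrm{Tr}(E_t\overline\omega_t)\big)-\min_{\omega\in\mathcal K}\sum_{t=1}^T\ell_t\big(\mathrm{Tr}(E_t\omega)\big)\le 6Ld\sqrt T .$$

We first state the observation on which the proof rests.

**Lemma 1.** *Fix $A\in\mathcal H$ and let $a=\|A\|_F$. If $\gamma\sim\mathcal N(0,2+a^2)$ is independent of $Z\sim\mathcal D_{\mathcal N}$, then $Z+\gamma A$ and $Z+\langle A,Z\rangle A$ have the same distribution.*

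*Proof.* We may assume $a>0$. Take an orthonormal basis that starts with $A/a$, and let $g$ be the first coordinate of $Z$. The two operations change only this coordinate, to $g+a\gamma$ and $(1+a^2)g$ respectively. Each of these is a centered normal variable independent of the other coordinates, and their variances are $1+a^2(2+a^2)=(1+a^2)^2$. □

*Proof of Theorem 1.* Fix a round $t$ and let $A=-\eta\nabla_t$, so that $M_{t+1}=M_t+A$ and $\|A\|\le1/\sqrt T$. For $x\in\mathbb R$, define
$$r_t(x)=\lambda(M_t+xA)-\lambda(M_t)-x\langle A,\omega_t\rangle .$$
This function is nonnegative, because $\lambda(M_t+xA)\ge\langle M_t+xA,\omega_t\rangle$ with equality at $x=0$. It is also convex with $r_t(0)=0$, so $r_t(x)\ge r_t(1)$ for all $x\ge1$.

Take $\gamma$ as in Lemma 1. It is independent of the function $r_t$, and $\Pr[\gamma\ge1]\ge\Pr[\mathcal N(0,2)\ge1]>\frac15$. Hence
$$
\begin{aligned}
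\tfrac15\,\mathbb E[r_t(1)]\le\mathbb E[r_t(\gamma)]
&=\mathbb E\big[\lambda(M_t+\gamma A)-\lambda(M_t)\big]\\
&=\mathbb E\big[\lambda(M_t+\langle A,Z\rangle A)-\lambda(M_t)\big]\\
&\le\|A\|\,\mathbb E|\langle A,Z\rangle|\le\|A\|\,\|A\|_F\le\frac{\sqrt d}{T}.
\end{aligned}\tag{3}
$$
The first equality holds because $\gamma$ is centered and independent of $\omega_t$. The second is Lemma 1, since $M_t-Z$ is not random.

By the definition of $r_t$, we have $\eta\langle\nabla_t,\omega_t\rangle=r_t(1)+\lambda(M_t)-\lambda(M_{t+1})$. We sum over $t$ and use $\lambda(M_{T+1})\ge\langle M_{T+1},\omega\rangle$. For every fixed $\omega\in\mathcal K$, this gives
$$\eta\sum_{t=1}^T\langle\nabla_t,\omega_t-\omega\rangle\le\lambda(Z)-\langle Z,\omega\rangle+\sum_{t=1}^Tr_t(1).$$
Taking expectations and applying (3) and then (1), we obtain
$$\sum_{t=1}^T\langle\nabla_t,\overline\omega_t-\omega\rangle\le L\sqrt T\,\big(\mathbb E[\lambda(Z)]+5\sqrt d\big)\le6Ld\sqrt T. \tag{4}$$
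Finally, $\ell_t(\mathrm{Tr}(E_t\overline\omega_t))-\ell_t(\mathrm{Tr}(E_t\omega))\le\langle\nabla_t,\overline\omega_t-\omega\rangle$ by (2) and the convexity of $\ell_t$. □

### Expected Regret and the Dependence on the Dimension

The derivation of (4) used only that the $\nabla_t$ are nonrandom Hermitian matrices with $\|\nabla_t\|\le L$. It therefore also gives Theorem 3 of Yang et al. (2020), in which the learner plays the pure states $\omega_t$ themselves.

**Theorem 2.** *Let $\ell_t(x)=|x-b_t|$ with $b_t\in\{0,1\}$, so that $L=1$. Algorithm 1 with $\nabla_t=(1-2b_t)E_t+b_tI$ and $\eta=1/\sqrt T$ satisfies*
$$\mathbb E\left[\sum_{t=1}^T\ell_t\big(\mathrm{Tr}(E_t\omega_t)\big)-\min_{\omega\in\mathcal K}\sum_{t=1}^T\ell_t\big(\mathrm{Tr}(E_t\omega)\big)\right]\le6d\sqrt T .$$

*Proof.* Each $\nabla_t$ is $E_t$ or $I-E_t$, so (4) applies. Moreover, $\ell_t(\mathrm{Tr}(E_t\omega))=\langle\nabla_t,\omega\rangle$ for all $\omega\in\mathcal K$. The expected regret is thus the left side of (4) at the best fixed state. □

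The shorter argument loses nothing in the order of the bound. One standard estimate turns (4) into the rate that Kotłowski and Warmuth (2015) proved for real matrices.

**Corollary 1.** *The bounds in Theorems 1 and 2 can be replaced by $8L\sqrt{dT}$.*

*Proof.* A real $d\times d$ matrix $G$ with independent $\mathcal N(0,1)$ entries satisfies $\mathbb E\|G\|\le2\sqrt d$ (Davidson and Szarek 2001). The matrix $\frac{1+i}2G+\frac{1-i}2G^{\mathsf T}$ has distribution $\mathcal D_{\mathcal N}$ and operator norm at most $\sqrt2\,\|G\|$. Hence $\mathbb E[\lambda(Z)]\le3\sqrt d$ in (4). □

### Where the Gradient Is Evaluated

In the notation of Yang et al. (2020), one could also take the gradient at the sampled state $\omega_t$ while charging the loss of $\overline\omega_t$. The theorem is false under that reading, so adopting (2) does not weaken it.

**Proposition 1.** *Let $d=2$, $L=3$, and $\eta=\frac1{L\sqrt T}$. Suppose that Algorithm 1 chooses pure states and uses $\nabla_t=\ell'_t(\mathrm{Tr}(E_t\omega_t))E_t$. Then some oblivious adversary makes the regret of the expected prediction $\Omega(T)$.*

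*Proof.* Let $f(x)=x^2/2+x^3/6$ on $[-1,1]$, extended by its tangent lines outside this interval. The loss $\ell_t(p)=f(2p-1)$ is convex and $3$-Lipschitz. Let $E_t=(I+\sigma_{j_t})/2$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices and the indices $j_t$ are drawn in advance, uniformly and independently. The state $I/2$ has total loss zero.

Put $x_t=\langle\sigma_{j_t},\omega_t\rangle$ and $m_{t,j}=\frac12\langle\sigma_j,M_t\rangle$. The Bloch vector $(\langle\sigma_j,\omega_t\rangle)_{j=1}^3$ is a unit vector independent of $j_t$, so $\mathbb E[x_t^2]=\frac13$. Since $\omega_t$ is a maximizer, $(m_{t,j})_{j=1}^3$ is a nonnegative multiple of this vector.

Round $t$ subtracts $\eta f'(x_t)$ from $m_{t,j_t}$ and leaves the other two coordinates unchanged. As $f'(x)=x+x^2/2$ has the sign of $x$ on $[-1,1]$, we have $m_{t,j_t}f'(x_t)\ge0$. Also $|\eta f'(x_t)|\le1$. By induction, $|m_{t,j}|\le\max\{|m_{1,j}|,1\}$ for all $t$ and $j$. Therefore
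$$\sum_{t=1}^T\Big(\mathbb E[x_t]+\frac16\Big)=\sum_{t=1}^T\mathbb E[f'(x_t)]=\frac1\eta\sum_{j=1}^3\mathbb E[m_{1,j}-m_{T+1,j}]=O(\sqrt T).$$

For fixed indices, the expected prediction loses $f(\mathbb E_Z[x_t])$ in round $t$. By Jensen's inequality, its total loss averaged over the indices is at least
$$T f\Big(\frac1T\sum_{t=1}^T\mathbb E[x_t]\Big)=Tf\Big(-\frac16+O(T^{-1/2})\Big)=\Omega(T).$$
Some fixed sequence of indices attains at least this average. □

## Summary and Future Work

We have reproved the FTPL regret bound of Yang et al. (2020) with the same algorithm, perturbation, learning rate, and class of losses. The stability estimate of the earlier analyses is replaced by an equality of two variances and the single chain (3). The same argument gives the expected regret bound for the $L_1$ loss and, with a standard norm estimate, the rate $O(L\sqrt{dT})$.

The last line of (3) treats $\lambda$ only as a Lipschitz function. It would be interesting to know whether using its spectral structure at this point, with a different learning rate, improves the dependence on $d$ by an equally short argument.
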